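# The Sample Complexity of Noisy Subspace Clustering with Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

With exact data, the number of columns per subspace needed for subspace clustering with missing data (SCMD) barely depends on the number $K$ of subspaces. We determine how it depends on $K$ under noise. Consider random $r$-dimensional subspaces of $\mathbb R^d$, with $\ell>r$ entries observed per column at a small noise level $\sigma$. For large $d$, we show that
$$\frac{rd\,\log(1/\sigma)}{\log\left(1+\sigma^{-(\ell-r)}/K\right)}$$
columns per subspace are necessary and sufficient, up to constants independent of $d$, $K$ and $\sigma$. This covers the regime where individual columns cannot be classified even when the subspaces are known. Below that regime, for large $r$, we find the sharp constant: unknown labels cost $\log K/\log(1/\sigma)$ entries per column. We also find the noise exponent of every deterministic sampling pattern, and give a certificate that tolerates noise and needs no hold-out data.

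## 1. Introduction

Suppose the columns of a matrix lie in a union of $K$ subspaces of dimension $r$ in $\mathbb R^d$, and we see $\ell$ entries of each column. SCMD asks for the subspaces and for the assignment of columns to them. The first guarantees needed superpolynomially many columns (Eriksson et al., 2012). Pimentel-Alarcón & Nowak (2016) proved that $(r+1)(d-r+1)$ suitably sampled columns per subspace are enough.

Their deterministic condition does not involve $K$. The reason is that one exact equation rules out any finite number of wrong groupings. A noisy equation carries finitely many bits and cannot do this. So the cost of the unknown labels, which is what separates SCMD from matrix completion, is invisible in the exact theory.

Related work does not determine this cost. Analyses of sparse subspace clustering (Charles et al., 2017; Tsakiris & Vidal, 2018) concern specific algorithms and do not reach a bounded number of entries per column. Srivastava & Pimentel-Alarcón (2022) treat noisy projections of a single subspace. Nokleby et al. (2015) show that about $\sigma^{-(\ell-r)}$ subspaces can be discriminated from $\ell$ noisy features, but there the subspaces are known. Even (2026) finds thresholds for Gaussian mixtures with missing data, where the clusters are centered at points.

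### Organization and Main Contributions

Section 2 states the two main results: the order of the sample complexity for every $K$, and its sharp constant when columns can be clustered. Section 3 treats deterministic patterns. Section 4 explains the obstacles and gives a quantitative substitute for genericity. Section 5 presents the certificate. All proofs are in Section 6.

## 2. Model and Main Results

Fix $1\le r<\ell$ and $0<\epsilon<1/10$. All random objects below are independent.

- **A1** The $k$th subspace is spanned by a standard Gaussian matrix $U^k\in\mathbb R^{d\times r}$, so it is uniform on the Grassmannian.
- **A2** It contributes a *cluster* of $n$ columns $U^k\theta+\sigma w$, with $\theta$ and $w$ standard Gaussian. The $N=Kn$ columns arrive in uniformly random order.
- **A3** Each column is observed on a uniformly random set $\omega$ of $\ell$ rows.

We write $y\in\mathbb R^\ell$ for the observed entries of a column. The rows of $U$ and $V$ are $u_i$ and $v_i$, and $U_\omega$ is the restriction of $U$ to the rows in $\omega$. Put
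$$s=\ell-r,\qquad b=\log(1/\sigma),\qquad \kappa=\frac{\log K}{b},\qquad \Lambda=\log\left(1+\frac{\sigma^{-s}}K\right).$$

**Definition 1** (Recovery). *A $d\times r$ matrix $V$ matches $U$ if some $G\in\mathbb R^{r\times r}$ satisfies $\|v_iG-u_i\|\le\sigma^{1-\epsilon}$ on at least $(1-\epsilon)d$ rows. An estimator succeeds if it outputs at most $K$ matrices, and these match at least $(1-\epsilon)K$ of the $U^k$.*

Some rows must be given up, because with $n=O(d)$ a constant fraction of them is never observed in a given cluster.

**Theorem 1.** *Assume **A1**–**A3**. There is $C=C(\ell,\epsilon)$ such that the following holds for all $0<\sigma\le 1/C$, $K\ge1$ and $d\ge(K/\sigma)^C$.*

1. *If $n\ge C\,rdb/\Lambda$, some estimator succeeds with probability at least $1-\epsilon$.*
2. *If $n\le C^{-1}rdb/\Lambda$, every estimator succeeds with probability at most $\epsilon$.*

In words, a subspace takes $rdb$ nats to describe, and a column supplies about $\Lambda$ of them. The other subspaces act as interference. This gives three regimes.

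| Number of subspaces | Order of columns needed per subspace |
|---|---|
| $K=\sigma^{-\kappa}$ with $\kappa<s$ | $rd/(s-\kappa)$ |
| $K\asymp\sigma^{-s}$ | $rd\log(1/\sigma)$ |
| $K\gg\sigma^{-s}$ | $K\sigma^{s}\,rd\log(1/\sigma)$ |

In the last regime, a rule that knows all the $U^k$ labels a given column correctly with probability only $O((K\sigma^s)^{-1/2})$. The subspaces can nevertheless be learned. In the first regime the leading constant is one.

**Theorem 2.** *Assume **A1**–**A3** and $r\ge r_0(\epsilon)$. There is $C=C(\ell,\epsilon)$ such that the following holds for all $d\ge C$, $e^{-d}\le\sigma\le1/C$ and $\kappa\le(1-\epsilon)s$. Let*
$$n^\star=\frac{rd}{\ell-r-\kappa}.$$

1. *If $n=\lceil(1+\epsilon)n^\star\rceil$, then with probability at least $1-\epsilon$ some estimator succeeds and clusters all but a $2\epsilon$ fraction of the columns correctly. Its matches have tolerance $O(\sigma)$.*
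2. *If $n\le(1-4\epsilon)n^\star$, every estimator succeeds with probability at most $\epsilon$.*

**Remark 1.** Both theorems allow $\ell=r+1$ and a noise level that does not shrink with $d$. The constants depend on $\ell$, and the estimators use exhaustive search. We do not determine the sharp constant for small $r$ or for $\kappa>(1-\epsilon)s$.

## 3. Deterministic Conditions under Noise

Now replace **A3** by a fixed list $\Omega=(\omega_1,\dots,\omega_n)$ with $n\ge2$. Every cluster has one column observed on each $\omega_j$.

For $J\subset[n]$, let $\operatorname{rk}(J)$ be the maximal Jacobian rank of the map $(U,(\theta_j))\mapsto(U_{\omega_j}\theta_j)_{j\in J}$. This is the rank in the matrix completion matroid (Király et al., 2015).

**Definition 2** (Strength). *For a partition $\mathcal P$ of $[n]$ into at least two parts, let*
$$\lambda(\mathcal P)=\sum_{J\in\mathcal P}\operatorname{rk}(J)-\operatorname{rk}([n]).$$
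*The strength of $\Omega$ is $\kappa^\star=\min_{\mathcal P}\lambda(\mathcal P)/(|\mathcal P|-1)$.*

**Theorem 3.** *Assume **A1**–**A2** and $0<\sigma\le1$. There is $C=C(\Omega,r,\epsilon)$ such that each of the following holds with probability at least $1-\epsilon$.*

1. *If $K\le\sigma^{-\kappa^\star}/C$, a suitable estimator finds at least $(1-\epsilon)K$ clusters exactly.*
2. *If $K\ge C\sigma^{-\kappa^\star}$, any given estimator of the partition finds at most $\epsilon K$ clusters exactly.*

**Example 1.** Take $r=1$ and the sets $\{1,2\},\{2,3\},\dots,\{d,1\}$, each repeated $m\ge2$ times. This pattern satisfies the deterministic condition of Pimentel-Alarcón & Nowak (2016). Each group of repeats has rank $m+1$, and the whole pattern has rank $dm+d-1$. Hence $\kappa^\star\le1/(d-1)$. Asymptotically, each doubling of $K$ costs at least $d-1$ further bits of precision per entry, however large $m$ is.

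**Remark 2.** The strength is the rank analogue of multivariate mutual information (Chan et al., 2016). Wang & Hu (2026) showed that this quantity governs multi-view planted matching. Theorem 3 is the form their principle takes for SCMD.

## 4. Why Does Noise Change the Problem?

A false subspace can be stitched together from pieces of several true ones. With exact data it is enough to show that each stitching violates some polynomial equation. With noise, exponentially many stitchings compete, so we need to know how unlikely an approximate fit is.

The next theorem turns generic ranks into such probabilities. When rows and columns have boundedly many observations, it loses only a constant factor per entry and per variable.

**Theorem 4.** *Let $f:\mathbb R^M\to\mathbb R^E$ be a polynomial map of degree at most two whose Jacobian has maximal rank $m$.*

*(a) For $0<\sigma\le R$, the set $f(\mathbb R^M)\cap[-R,R]^E$ is covered by at most $3^M20^E(R/\sigma)^m$ cubes of side $\sigma$.*

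*(b) Suppose $f$ has integer coefficients and each variable occurs in at most $D$ coordinates. Let $X$ be standard Gaussian and $t>0$. There are $m$ coordinates of $f(X)$, and an event of probability at least $1-e^{-t}$, such that the law of these coordinates restricted to the event has density at most $8^me^{2Dt}$.*

Part (a) is a Vitushkin-type bound (Yomdin & Comte, 2004). Part (b) uses integrality as in lower bounds for Mahler measure, in the spirit of Lück (1994).

A second obstacle appears when $K\gg\sigma^{-s}$. A true subspace then fits its own $n$ columns, but about $K\sigma^sn$ others by accident. A false candidate could gain accidental fits by correlating slightly with every true subspace. The score in the next section cancels this effect to first order. The higher orders are small because one candidate can hold only $O(b)$ nats per row about all the subspaces together.

## 5. Practical Implications

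Fix a large constant $L=L(\ell,\epsilon)$. Let $\mathcal V$ be the set of $d\times r$ matrices with entries in $\sigma\mathbb Z\cap[-L,L]$. To *round* a matrix, clip its entries to $[-L,L]$ and round them toward zero into $\sigma\mathbb Z$. A column $(\omega,y)$ *fits* $V$ if
$$\min_i|y_i|\ge1/L\quad\text{and}\quad\|y-V_\omega\psi\|_\infty\le(r+1)L\sigma\ \text{ for some }\psi\in[-L,L]^r.$$

> **Algorithm 1** Certification by sign flips.
>
> **Input:** the data and a candidate $V\in\mathcal V$.
>
> 1. Copy the data, and negate one uniformly random observed entry in each copied column.
> 2. Let $F(V)$ be the number of original columns that fit $V$, minus the number of copies that fit $V$.
> 3. **Accept** if $F(V)\ge(1-\epsilon/2)n$.

Each column requires two linear programs in $r$ variables. The same copy is used for all candidates.

**Theorem 5.** *Under the hypotheses of Theorem 1, part 1, the following holds with probability at least $1-\epsilon$. Algorithm 1 accepts the rounding of every $U^k$, and every accepted $V\in\mathcal V$ matches some $U^k$.*

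The guarantee is simultaneous over $\mathcal V$. The candidate may therefore come from any SCMD method run on the same data.

## 6. Proofs

Constants $c,C$ depend only on $\ell$ and $\epsilon$ unless stated otherwise. Except in Theorems 3 and 4, $\sigma$ is small and $d$ is large in terms of these constants. "W.h.p." means with probability tending to one as $d\to\infty$, uniformly in the permitted $\sigma$ and $K$. We write $\operatorname{sv}$ for the least singular value.

A column drawn from $U$ is *tame* if:

- the entries of $U_\omega$, $\theta$ and $w_\omega$ lie in $[-L,L]$;
- $\min_i|y_i|\ge1/L$;
- every set of at most $r$ rows of $U_\omega$ has $\operatorname{sv}\ge1/L$.

The probability of being tame tends to one as $L\to\infty$, uniformly in $\sigma\le1$. A tame column fits the rounding of $U$. We use two elementary facts.

**(F1)** The vectors $y$ that fit $V$ on $\omega$ are covered by $C\sigma^{-r}$ cubes of side $C\sigma$, so they have volume at most $C\sigma^s$. A centered normal density of any variance is at most $L$ outside $(-1/L,1/L)$.

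**(F2)** Assume **A3** and fix the labels. Let $W_j$ depend only on the randomness of column $j$ and on rows $\omega_j$ of the $U^k$. Suppose its conditional mean given $\omega_j$ is constant and $\mathbb EW_j^2\le v$. Columns with disjoint patterns are conditionally independent given the patterns, so
$$\operatorname{Var}\sum_jW_j\le v\,(N+N^2\ell^2/d).$$

### Proof of Theorem 4

(a) Let $Z=f(\mathbb R^M)$. By Sard's theorem, we can shift a grid of mesh $\sigma$ so that $Z$ misses all grid flats of codimension greater than $m$. A real variety in $\mathbb R^M$ defined by equations of degree at most two has at most $3^M$ components (Milnor, 1964). Hence so does the intersection of $Z$ with any flat.

For each closed grid cube meeting $Z\cap[-R,R]^E$, take a face of least dimension that meets $Z$. It has codimension $k\le m$. Since $Z$ misses its relative boundary, the face contains a whole component of the intersection of $Z$ with its flat. There are at most $\binom Ek(5R/\sigma)^k$ relevant flats, and each face lies in $2^k$ cubes. Summing over $k$ gives the bound.

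(b) Let $\Delta$ be a nonzero $m\times m$ minor of the Jacobian. It is an integer polynomial of total degree at most $m$, and of degree at most $D$ in each variable.

For standard normal $g$ and any $z\in\mathbb C$, we have $\mathbb E|g-z|^{-1/2}\le\mathbb E|g|^{-1/2}<2$. By Hölder's inequality, a monic polynomial $P$ of degree $k\le D$ satisfies $\mathbb E|P(g)|^{-1/(2D)}\le2^{k/D}$. Integrate out the variables of $\Delta$ in turn, passing each time to the leading coefficient. The last coefficient is a nonzero integer, so
$$\mathbb E|\Delta(X)|^{-1/(2D)}\le2^{m/D}.$$
Thus $|\Delta(X)|\ge4^{-m}e^{-2Dt}$ with probability at least $1-e^{-t}$.

Condition on all variables except the $m$ that index the minor. By Bézout's theorem, the corresponding $m$ coordinates take each value at no more than $2^m$ nonsingular points. The change of variables formula gives the claim. □

### Proof of Theorem 3

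Here constants may depend on $\Omega$, and $\delta$ is small in terms of $n$ and $\epsilon$. Let $Y_J$ be the observed entries in the columns $J$ of one cluster, and let $e(J)$ be their number. Theorem 4 gives two facts.

- With probability at least $1-\delta$, $Y_J$ lies in a fixed union $Z_J$ of $C\sigma^{-\operatorname{rk}(J)}$ cubes of side $C\sigma$.
- On an event $\mathcal E_J$ of probability at least $1-\delta$, $Y_J$ has density at most $C\sigma^{\operatorname{rk}(J)-e(J)}$.

*Part 1.* Call a cluster good if it lies in $Z_{[n]}$ and all its events $\mathcal E_J$ hold. Consider tuples with one column for each $j\in[n]$, and accept those in $Z_{[n]}$. Output a largest family of disjoint accepted tuples.

Suppose the true labels of a tuple induce the partition $\mathcal P$. The probability that it is accepted and uses only good clusters is at most $C\sigma^{\lambda(\mathcal P)}$. So the expected number of such mixed tuples is at most
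$$C\sum_{\mathcal P}K^{|\mathcal P|}\sigma^{\lambda(\mathcal P)}\le CK\cdot K\sigma^{\kappa^\star}.$$
The output has at least as many members as there are good clusters, and each bad cluster meets at most $n$ members. Markov's inequality finishes the proof.

*Part 2.* Let $\mathcal P$ attain $\kappa^\star$, with $m$ parts. Reveal the correct grouping within each part. What remains unknown is how to match $m$ lists of $K$ blocks. Index the clusters by their position in the first list.

Let $p$ denote densities, and let $p_{\mathcal E}$ be the density of $Y_{[n]}$ restricted to $\mathcal E_{[n]}$. We have $\mathbb P(\mathcal E_{[n]},\,p_{\mathcal E}<\delta p)\le\delta$. Also $p(Y_J)\ge\delta/\operatorname{vol}(Z_J)$ except with probability $2\delta$. Hence each cluster satisfies
$$p(Y_{[n]})\le C\sigma^{-\lambda(\mathcal P)}\prod_{J\in\mathcal P}p(Y_J)\tag{1}$$
except with probability $\epsilon^2/4$. With probability at least $1-\epsilon/2$, at most $\epsilon K/2$ clusters violate (1).

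Fix a set of $a=\lceil\epsilon K/2\rceil$ clusters. If their blocks were independent, their matching would be uniform among $(a!)^{m-1}$ possibilities, given the data and the other matches. Changing measure by (1), the probability that some $a$ clusters satisfy (1) and are all found is at most
$$\binom Ka\frac{(C\sigma^{-\lambda(\mathcal P)})^a}{(a!)^{m-1}}\le\left(C'(\sigma^{-\kappa^\star}/K)^{m-1}\right)^a\le\epsilon/2.\qquad\square$$

### Proof of the Lower Bounds in Theorems 1 and 2

Let $p(y\mid U_\omega)$ be the density of a column given its basis. Let $q(y)$ be its marginal density, and put $\mathcal L=p/q$. We first show that, for a column drawn from $U$,
$$\mathbb E\mathcal L\le C\sigma^{-s}.\tag{2}$$

Given $U_\omega$, the covariance $\Sigma$ of $y$ has $\det\Sigma\ge\sigma^{2s}\det(U_\omega^{\mathsf T}U_\omega)$. Moreover, $p^2$ is a constant times $(\det\Sigma)^{-1/2}$ times the density of $y/\sqrt2$. Therefore
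$$\mathbb E\mathcal L\le C\sigma^{-s}\,\mathbb E\left[\det(U_\omega^{\mathsf T}U_\omega)^{-1/2}\big/q(y/\sqrt2)\right].$$
Given $\theta$, the vector $y$ is $\mathcal N(0,(\|\theta\|^2+\sigma^2)I)$. Restricting to $\|\theta\|^2\in[\|y\|+1,\|y\|+2]$ gives $q(y)\ge ce^{-1.1\|y\|}$. So
$$1/q(y/\sqrt2)\le C\exp\left(0.4\|U_\omega\|_F^2+0.4\|\theta\|^2+\|w_\omega\|\right).$$
The first two exponential factors only rescale the Gaussians, and the third is integrable. Finally, $\det(U_\omega^{\mathsf T}U_\omega)^{1/2}$ is a product of independent $\chi$ variables with at least two degrees of freedom. Its reciprocal is integrable, which proves (2).

For any $t>0$, a rule that sees one column and all the $U^k$ finds its label with probability at most $t/K+\mathbb P(\mathcal L>t)$. With (2), this gives the classification bound quoted in Section 2.

Let $\mathbb P_0$ be the law under which the $y_j$ are i.i.d. from $q$ and independent of the $U^k$. Balanced labelings form at least a fraction $(N+1)^{-K}$ of all labelings. Hence
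$$\frac{d\mathbb P}{d\mathbb P_0}\le(N+1)^K\prod_jR_j,\qquad R_j=\frac1K\sum_k\frac{p(y_j\mid U^k_{\omega_j})}{q(y_j)}.$$
By (2), $\log\mathbb ER_j\le\Lambda':=\log(1+C\sigma^{-s}/K)$. Also $\mathbb P(R_j<e^{-t})\le e^{-t}$. It follows that $\mathbb E\log R_j\le\Lambda'$ and $\mathbb E\log^2R_j\le C(1+\Lambda^2)$.

Suppose that
$$n\Lambda'\le(1-3.5\epsilon)\,rdb.\tag{3}$$
Then (F2) gives $\log(d\mathbb P/d\mathbb P_0)\le(1-3.3\epsilon)Krdb$, except with probability $C(1+\Lambda^{-2})/d$. This probability is small in both theorems.

Under $\mathbb P_0$ the output is independent of the $U^k$. If a fixed $V$ matches $U^k$ on a row set $T$, then the projection of $U^k_T$ away from the span of $V_T$ has squared norm at most $d\sigma^{2-2\epsilon}$. This projection has at least $r(|T|-r)$ independent Gaussian coordinates. Therefore
$$\mathbb P_0(\text{success})\le(K+1)^K\left[2^d(C\sigma^{1-\epsilon})^{r((1-\epsilon)d-r)}\right]^{(1-\epsilon)K}\le e^{-(1-3.1\epsilon)Krdb}.$$
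So (3) implies $\mathbb P(\text{success})\le\epsilon$. In Theorem 1, (3) holds because $\Lambda'\le C\Lambda$. In Theorem 2, it holds because $\Lambda'\le(1+\epsilon/2)(s-\kappa)b$. □

### The Structure of False Subspaces

Both upper bounds use the same fact: apart from rare accidents, a candidate fits a column only inside a block of rows on which it agrees with the truth.

Call $U$ *$t_0$-spread* if, for every unit vector $e$ and every $t\ge t_0$, at most $2td$ rows satisfy $|u_i\cdot e|\le t$.

**Lemma 1.** *There is $C_0=C_0(\ell,L)$ with the following property. Let $0<\zeta\le1/2$, let $\sigma$ and $1/d$ be at most $\zeta^{C_0}$, and let $U$ be $\zeta^{C_0}$-spread. For any $V\in\mathcal V$ and $T\subset[d]$ there are at most $\zeta^{-C_0}$ disjoint blocks $B\subset T$, determined by $U$, $T$ and $V_T$, such that:*

*(i) on each block, $\|v_iG-u_i\|\le\sigma\zeta^{-C_0}$ for some matrix $G$;*

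*(ii) a fresh column from $U$ is exceptional with probability at most $\zeta$.*

*Here a column is exceptional if $|\omega\cap T|>r$, its restriction to $T$ fits $V$, and $\omega\cap T$ is not contained in a block.*

*Proof.* Below, $\Gamma$ and the ratios $t_0/\sigma\le t_1/\sigma\le\dots\le t_5/\sigma$ are bounded by fixed powers of $1/\zeta$. For $\|G\|\le\Gamma$, put
$$B(G,t)=\{i\in T:\|v_iG-u_i\|\le t\}.$$
Suppose $A\subset B(G,t)\cap B(G',t)$ and $\operatorname{sv}(U_A)\ge x\sqrt{|A|}$, where $|A|\ge r$ and $t\le x/2$. Then $\operatorname{sv}(V_A)\ge x\sqrt{|A|}/(2\Gamma)$, so
$$\|G-G'\|\le4\Gamma t/x.\tag{4}$$
By spreadness, any $A$ with at least $xd$ rows, where $x\ge4\zeta^{C_0}$, has $\operatorname{sv}(U_A)\ge x\sqrt{|A|}/6$.

*A likely fit gives local agreement.* Let $A=\omega\cap T$. Except with probability $\zeta/8$, we have $\|w_\omega\|_\infty\le8\ell/\zeta$. A fit then puts $\theta$ in the closed symmetric convex set
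$$\{\theta:\|U_A\theta-V_A\psi\|_\infty\le C\sigma/\zeta\text{ for some }\psi\in[-L,L]^r\}.$$
If this set has Gaussian measure at least $\zeta/8$, it contains the ball of radius $\zeta/8$, since otherwise it would lie in a slab of smaller measure. Applying this along the coordinate axes gives $G$ with $\|G\|\le\Gamma$ and $A\subset B(G,t_0)$. So, except with probability $\zeta/4$, a fit implies such an inclusion.

*Local agreement extends to many rows.* By spreadness, except with probability $\zeta/4$, every $r$ rows of $U_\omega$ have $\operatorname{sv}\ge c\zeta$. For each $r$-set $A_0$ with this conditioning that lies in some $B(G,t_0)$, fix one such matrix $G_{A_0}$. By (4), if $A_0\subset A\subset B(G,t_0)$, then $A\subset B(G_{A_0},t_1)$.

Let $\beta=\zeta/(\ell2^{\ell+3})$, and call $G$ *heavy* if $|B(G,t_1)|\ge\beta d$. The probability that $\omega$ contains some $A_0$ with $G_{A_0}$ not heavy, together with another row of $B(G_{A_0},t_1)$, is at most $\zeta/4$. So, except with probability $3\zeta/4$, a fit with $|A|>r$ puts $A$ inside $B(G,t_1)$ for a heavy $G$.

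*Forming the blocks.* By (4), heavy matrices more than $t_2$ apart have sets $B(\cdot,t_1)$ sharing fewer than $\beta^2d/4$ rows. By inclusion–exclusion, a maximal such family $G_1,\dots,G_m$ has $m\le2/\beta$. Every heavy set lies in some $B_a=B(G_a,t_3)$.

Join $a$ and $a'$ when $|B_a\cap B_{a'}|\ge\beta d/m^2$. In that case (4) gives $\|G_a-G_{a'}\|\le t_4$. Merge the sets $B_a$ along connected components. Each merged set lies in some $B(G_a,t_5)$. Finally, delete the at most $\beta d$ rows that lie in two merged sets. The pattern $\omega$ meets a deleted row with probability at most $\zeta/4$. □

### Proof of Theorem 5

Let $\delta=\epsilon/8$, and choose $L$ so that a column is tame with probability at least $1-\delta/4$. Put $\iota=\sigma^\alpha$ and $\zeta=\iota^2$. Choose the constant $\alpha\in(0,1)$ so small that
$$\sigma\zeta^{-C_0}\le\sigma^{1-\epsilon},\qquad(3rb/\iota)\,\zeta^{-C_0}\le\sigma^{-1/4}.$$
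By the Vapnik–Chervonenkis inequality for slabs, w.h.p. every $U^k$ and every $[U^k\ U^{k'}]$ with $k\ne k'$ is $\sigma$-spread. Since $\Lambda\le2sb$, the ratio $n/d$ may be assumed larger than any given constant.

**True subspaces are accepted.** Let $V$ be the rounding of $U^k$. A column of another cluster contributes mean zero to $F(V)$, by sign symmetry. A tame column of cluster $k$ fits $V$. If its copy also fits, then a coordinate vector lies within $C\sigma$ of the span of $U^k_\omega$. The probability of this tends to zero with $\sigma$.

Thus $\mathbb EF(V)\ge(1-\delta)n$. By (F2), all $K$ roundings are accepted except with probability $CK^3/d$.

**An information budget.** Fix an odd quantizer $Q:\mathbb R^r\to\mathbb R^r$ with at most $(K/\sigma)^C$ values and $\mathbb E\|u-Q(u)\|\le\sigma^{\ell+1}/K$ for Gaussian $u$. W.h.p. the average error over the rows of each $U^k$ is at most twice this.

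For $V\in\mathcal V$, let $\nu_k$ be the empirical law of the pairs $(v_i,Q(u_i^k))$. Let $\nu_0$ be the product of the empirical law of the $v_i$ with the law of $Q(u)$. Let $I_k$ be the relative entropy of $\nu_k$ with respect to $\nu_0$.

By the method of types, for fixed $V$ each value of $(\nu_1,\dots,\nu_K)$ has probability at most $e^{-d\sum_kI_k}$. There are at most $e^d$ values, since $d$ exceeds a large power of $K/\sigma$. Also $|\mathcal V|\le e^{2rdb}$. So w.h.p.
$$\sum_kI_k\le3rb\qquad\text{for every }V\in\mathcal V.\tag{5}$$
Condition on matrices $U^k$ with all these properties, and fix $V$. Call cluster $k$ *far* if $I_k<\iota$, and *near* otherwise.

**Far clusters cancel.** Order each pattern at random, so that the flipped entry comes first. For pairs $z_i=(v_i,u_i)$, let $\varphi(z_1,\dots,z_\ell)$ be the probability that a column generated from the rows $u_i$ fits the rows $v_i$. Let $\bar\varphi$ be the same probability for its copy.

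Both functions are $C/\sigma$-Lipschitz in the $u_i$, because of the Gaussian noise. So a column of cluster $k$ fits with probability $\int\varphi\,d\nu_k^{\otimes\ell}+O(\sigma^\ell/K)$, and likewise for its copy. Write $\nu_k=(1+g)\nu_0$, let $\mathbb E_0$ denote integration against powers of $\nu_0$, and expand:
$$\int\varphi\,d\nu_k^{\otimes\ell}=\sum_{A\subset[\ell]}\mathbb E_0\Big[\varphi\prod_{i\in A}g(z_i)\Big].$$

The terms with $|A|\le1$ are the same for $\varphi$ and $\bar\varphi$. Indeed, flipping the first entry amounts to negating $u_1$, or equivalently to negating all the other $u_i$. One of these two operations avoids $A$, and $\nu_0$ is symmetric in $u$.

These terms are also $O(\sigma^s)$. To see this, fix one row $u_i$ and let the others be Gaussian. Then $y_i$ is centered normal. Given $\theta$ and $w_i$, the other entries are independent centered normals. By (F1), a fit has probability at most $C\sigma^s$.

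For $|A|\ge2$, use the standard bounds $\mathbb E_0|g|\le\sqrt{2I_k}$ and $\mathbb E_0[g^2/(2+g)]\le2I_k$. For a far cluster, Cauchy–Schwarz gives
$$\Big|\mathbb E_0\,\varphi\prod_{i\in A}g(z_i)\Big|\le\Big(\mathbb E_0\,\varphi\prod_{i\in A}(2+g(z_i))\Big)^{1/2}(2I_k)^{|A|/2}\le C(\sigma^s+\sqrt\iota)^{1/2}I_k\le C\iota^{1/4}I_k.$$
The same holds for $\bar\varphi$. By (5), the contributions of all far columns to $F(V)$ have total mean at most $Cn\iota^{1/4}b$. Their second moments sum to at most $Cn(K\sigma^s+\iota^{1/4}b)$.

**Near clusters contribute only through blocks.** There are at most $3rb/\iota$ near clusters. Apply Lemma 1 to each, with $T=[d]$. Let $X(V)$ be the contribution of the far columns plus the number of exceptional near columns.

Then $X(V)$ is a sum of independent variables in $[-1,1]$. Its mean is at most $n\sigma^{\alpha/5}$, and its variance is at most $Cn(K\sigma^s+\sigma^{\alpha/5})$. Bennett's inequality gives
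$$\mathbb P\big(X(V)>\delta n\big)\le\exp\left(-cn\log\Big(1+\frac c{K\sigma^s+\sigma^{\alpha/5}}\Big)\right)\le e^{-c'n\Lambda}.$$
Since $n\Lambda\ge Crdb$, w.h.p. $X(V)\le\delta n$ for all $V\in\mathcal V$.

Next, w.h.p. every row set of size $xd$ contains the patterns of at most $n(x^2+\delta x)$ columns of any one cluster. For a fixed set and cluster, Bennett's inequality bounds the failure probability by $\exp(-\frac12\delta xn\log(1+\delta/x))$. When $n/d$ is large, this is at most $(e/x)^{-2xd}$. There are at most $(e/x)^{xd}$ sets of that size, so the total failure probability is $O(K/d)$.

**Conclusion.** Suppose $V$ matches no $U^k$. Then each of its at most $\sigma^{-1/4}$ blocks has density $x_B<1-\epsilon$. Blocks of one cluster are disjoint. On the intersection of blocks of two clusters, $(u_i^k,u_i^{k'})$ lies within $2\sigma^{1-\epsilon}$ of a proper subspace of $\mathbb R^{2r}$. By spreadness, that intersection has density at most $4\sigma^{1-\epsilon}$. Hence $\sum_Bx_B\le1+\delta$, and
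$$F(V)\le X(V)+n\sum_B(x_B^2+\delta x_B)\le\big(\delta+(1-\epsilon+\delta)(1+\delta)\big)n<(1-\epsilon/2)n.\qquad\square$$

### Proof of the Upper Bound in Theorem 1

Call $V$ and $V'$ *separated* if no centered slab of half-width $\sigma^{1/4}$ contains $d/2$ of the rows $(v_i,v_i')$. Output any $K$ pairwise separated accepted matrices. W.h.p. the roundings of the $U^k$ qualify, by spreadness and because few rows are clipped.

By Theorem 5, each output matches some $U^k$. Suppose two outputs match the same $U^k$, through matrices with first columns $g$ and $g'$. On their at least $(1-2\epsilon)d$ common matching rows, $|v_ig-v_i'g'|\le2\sigma^{1-\epsilon}$. By spreadness one of these rows has $|u^k_{i1}|>1/8$, so $\|g\|\ge c$. This contradicts separation. Hence all $K$ subspaces are matched. □

### Proof of the Upper Bound in Theorem 2

Now $rd\le ns\le3rd/\epsilon$. We first bound the generic rank of every large part of a cluster. We then show that a candidate fitting most of one cluster matches it, and that no candidate fits a mixed group.

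#### RANKS OF ALL SUBSETS OF A CLUSTER

In this part only, $U$ and the $\theta_j$ denote a fixed point with algebraically independent coordinates. Define
$$M(J)=\{\Phi\in\mathbb R^{d\times r}:\Phi_{\omega_j}\theta_j\in\operatorname{span}U_{\omega_j}\text{ for all }j\in J\},\qquad\rho(J)=rd-\dim M(J).$$
The kernel of the Jacobian is isomorphic to $M(J)$, so $\operatorname{rk}(J)=r|J|+\rho(J)$. Write $M(J)|_T$ for the restriction to the rows $T$. Then
$$\rho(J)\ge r|T|-\dim M(J)|_T.\tag{6}$$

The next lemma adapts the pinning method of Coja-Oghlan et al. (2020). The one after it is related to rank estimates in random graph rigidity (Lew et al., 2023; Peled, 2026), but must hold for all subsets at once.

**Lemma 2.** *For any patterns $J$ and any $\zeta>0$, there is $T\subset[d]$ with $\dim M(J)|_T\le2r\ell^2/\zeta$ such that, with probability at least $1-\zeta$, a fresh pattern $\omega$ increases $\rho$ by at least $\min\{s,|\omega\setminus T|\}$.*

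*Proof.* For a row set $R$, let $M_R=\{\Phi\in M(J):\Phi_R=0\}$. Let $T$ be the set of rows on which all of $M_R$ vanishes, so that $\dim M(J)|_T\le r|R|$.

Call $\omega$ *free* if, for some $\theta$, the functionals $\Phi\mapsto\Phi_i\theta$ with $i\in\omega\setminus T$ are independent on $M_R$. Then $\Phi_\omega\theta$ ranges over all vectors supported on $\omega\setminus T$. Any $r$ rows of $U$ are independent, so these vectors span $\min\{s,|\omega\setminus T|\}$ dimensions modulo $\operatorname{span}U_\omega$. This gives the claimed increase.

If $\omega$ is not free, then some $i\in\omega\setminus T$ has its functional spanned by the others for a set of $\theta$ of positive measure. Adding $\omega\setminus\{i\}$ to $R$ then puts $i$ in $T$. If non-free patterns have probability above $\zeta$, averaging gives $\ell-1$ rows whose addition to $R$ enlarges $T$ by at least $\zeta d/(2\ell)$. Starting from $R=\emptyset$, this can happen at most $2\ell/\zeta$ times. □

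Let $e(J,B)$ count the observed entries of one cluster in columns $J$ and rows $B$. For $r\ge2/\gamma^2$, Hoeffding's inequality and a union bound over $2^{n+d}$ pairs show that w.h.p.
$$\big|e(J,B)-|J||B|\ell/d\big|\le\gamma n\ell\qquad\text{for all }J,B.\tag{7}$$

**Lemma 3.** *Let $0<\eta<1$. There are $r_1$ and $p>0$, depending only on $\eta$ and $\epsilon$, with the following property. For $r\ge r_1$ and fixed $\delta\in(0,1)$, w.h.p. every set $J$ of at least $\delta n$ columns of a cluster satisfies one of:*

*(a) $\rho(J)\ge(1-\eta)s|J|$;*

*(b) some $T$ has $|T|\ge(1-\eta)d$, $\ \mathbb P(|\omega\cap T|>r)\ge p$, and $\dim M(J)|_T\le C(\ell,\eta,\delta)$.*

*Proof.* Put
$$h=\eta/10,\quad A=6\cdot2^{1/h}/\epsilon,\quad c_0=1/(40A^2),\quad p=(c_0/40)^{1/h},\quad\zeta=(\delta/40)^{1/h}.$$
Fix an index set $J$ of size $m=an$, where $a\ge\delta$, and reveal its patterns in order. Attach to each prefix its set $T$ from Lemma 2. Call the prefix *saturated* if $\mathbb P(|\omega\cap T|>r+hs)\ge p$. A column *fails* if it follows an unsaturated prefix and increases $\rho$ by less than $(1-h)s$.

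By (6) and $\rho\le sm$, the density $x=|T|/d$ is at most $6a/\epsilon$. Since $r+hs\ge h\ell$, each column fails with conditional probability at most
$$\zeta+\min\{p,(Aa)^{h\ell}\}\le(a/20)^{1/h}.$$
For $a\ge c_0$ this follows from the choice of $p$. For $a<c_0$, use $Aa\le(a/40)^{1/2}$ and $\ell\ge2/h^2$.

So at least $hm$ columns fail with probability at most $2^m(a/20)^m$. There are at most $(e/a)^m$ sets of size $m$. Hence w.h.p. every $J$ has fewer than $h|J|$ failures. If all prefixes of length at most $(1-h)m$ are unsaturated, then $\rho(J)\ge(1-2h)(1-h)sm$, which gives (a).

Otherwise, take a saturated prefix $J'$ of length at most $(1-h)m$, with its set $T$. For large $r$, Hoeffding's inequality gives
$$x\ell\ge r+hs-h^2\ell/4.$$
If $s\le hr$, then $x\ge1-\eta$ and (b) holds.

If $s>hr$, then $s\ge h\ell/2$. So $x\ell\ge r+h^2\ell/4$ and $n\ell\le6rd/(h\epsilon)$. We apply (7) three times, with $\gamma$ small in terms of $h$ and $\epsilon$.

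1. A row with fewer than $r$ observations in $J'$ supports a nonzero element of $M(J')$. So $T$ has at most $C$ such rows, and $e(J',T)\ge r(|T|-C)$. By (7), $|J'|\ell\ge(1-h/4)rd$. Hence $|J|\ell\ge(1+3h/4)rd$.
2. Let $J''$ consist of the columns of $J$ with at least $r$ rows in $T$. By (7), $|J\setminus J''|\le4\gamma n/h^2$. Hence $|J''|\ell\ge(1+h/2)rd$.
3. By (7), all but $\eta d$ rows have at least $r$ observations in $J''$. Add these rows to $T$ to obtain $T'$.

Suppose $\Phi\in M(J)$ vanishes on $T$. For $j\in J''$, the vector $\Phi_{\omega_j}\theta_j$ lies in $\operatorname{span}U_{\omega_j}$ and has $r$ zero entries, so it is zero. Each added row of $\Phi$ is then orthogonal to $r$ independent vectors $\theta_j$, so $\Phi$ vanishes on $T'$. Thus $\dim M(J)|_{T'}=\dim M(J)|_T\le C$, and $T'$ satisfies (b). □

#### CONSTANTS AND FIT PROBABILITIES

Take $p$ from Lemma 3 with $\eta=\epsilon/8$. Choose $\mu\in(0,1/2)$ whose binary entropy satisfies $H(\mu)\le p\epsilon/50$. Then also $\mu\le p\epsilon/50$. Choose $r_0\ge2$ so that Lemma 3 applies with $\eta=\epsilon/8$ and $\eta=\mu/8$, and (7) holds with $\gamma=\mu\epsilon/2$. These choices depend only on $\epsilon$.

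Next we choose $\delta$. Reveal the $\ell m$ observed positions of $m$ columns one at a time. The probability that at least $3m/2$ of them repeat an earlier row is at most $2^{\ell m}(2\ell m/d)^{3m/2}$. Multiplying by $\binom nm$ gives at most $(C\sqrt{m/d})^m$. So for a small constant $\delta$, w.h.p. a cluster has the following property.

**(P)** Every nonempty set of fewer than $\delta n$ columns contains a column sharing at most two rows with the others.

From now on, tameness also requires each row of the column to be observed at most $L$ times in its cluster. Choose $L\ge\ell$ so that a column fails to be tame with probability at most $\epsilon^2\mu/64$.

For each subset $J$ of a cluster with at most $L$ observations per row, let $\mathcal E_J$ be the event of Theorem 4(b) with $D=L$ and $t=2n$. W.h.p. these events all hold in a given cluster. Given the patterns, every cube $Z$ of side $C\sigma$ satisfies
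$$\mathbb P(\mathcal E_J,\ Y_J\in Z)\le e^{Cn}\sigma^{\operatorname{rk}(J)}.\tag{8}$$
By (F1), for fixed $V$,
$$\mathbb P(\mathcal E_J,\ \text{all of }J\text{ fits }V)\le e^{Cn}\sigma^{\rho(J)}.\tag{9}$$

For $|J|<\delta n$ and patterns satisfying (P), we have a bound with a smaller prefactor:
$$\mathbb P(\text{all of }J\text{ is tame and fits }V)\le(C\sigma^s)^{|J|}.\tag{10}$$
To prove it, retain from tameness only the singular value condition. Take a column sharing a set $A$ of at most two rows with the rest. Condition on the rows used by the rest, and on their coefficients and noise. If $\operatorname{sv}(U_A)\ge1/L$, then $y_A$ has density at most $L^{|A|}$. Given $\theta$ and $w_A$, the remaining entries are independent centered normals. By (F1), this column fits with probability at most $C\sigma^s$. Induction gives (10).

#### A CANDIDATE THAT FITS ONE CLUSTER MATCHES IT

**Lemma 4.** *For a given cluster with basis $U$, w.h.p. every $V\in\mathcal V$ that is fit by at least $(1-\mu)n$ of its tame columns matches $U$ with tolerance $C\sigma$.*

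*Proof.* For the analysis, set aside $n_2=\lfloor\epsilon n/4\rfloor$ test columns, and call the others training columns. Consider the sets $J$ that contain all but at most $\mu n$ training columns, no test columns, and at most $L$ observations per row. There are at most $e^{H(\mu)n}$ of them.

Each has $(1-\epsilon/8)s|J|>rd\ge\rho(J)$. So w.h.p. each satisfies Lemma 3(b) with $\eta=\epsilon/8$. Choose its set $T=T_J$ using only its own patterns. Form the list of all pairs $(T_J,V_{T_J})$ for which $V\in\mathcal V$ is fit by all of $J$.

*The list is short.* Fix $J$ and $V_T$. Freezing the rows $T$ leaves a polynomial map whose Jacobian has rank at most
$$\operatorname{rk}(J)-r|T|+\dim M(J)|_T.$$
By Theorem 4(a), the data that fit some extension of $V_T$ lie in $e^{Cn}\sigma^{-\operatorname{rk}(J)+r|T|-C}$ cubes of side $C\sigma$. Apply (8), and sum over $J$ and over the at most $(3L/\sigma)^{r|T|}$ choices of $V_T$. On the events $\mathcal E_J$, the expected length of the list is at most $e^{Cn}\sigma^{-C}$. Since $\sigma\ge e^{-d}$, w.h.p. the length is at most $e^{C_1n}$, with $C_1$ independent of $\sigma$.

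*Testing the list.* Condition on $U$ and the training data. Apply Lemma 1 to every member of the list, with a constant $\zeta$ satisfying $2\zeta^\mu\le e^{-C_1-1}$. The required spreadness holds w.h.p. By a union bound, w.h.p. no member has $\mu n$ exceptional test columns.

By Chernoff's bound and the choice of $\mu$, w.h.p. each $T_J$ has at least $pn_2/2>5\mu n$ test columns with $|\omega\cap T_J|>r$.

Now let $V$ be as in the statement, and let $J$ consist of the tame training columns that fit it. At most $\mu n$ test columns do not fit, and at most $\mu n$ are exceptional. So more than $3\mu n$ test columns have $\omega\cap T$ inside a block.

Suppose every block has fewer than $(1-\epsilon)d$ rows. Since $|T|\ge(1-\epsilon/8)d$, we can split $T$ into two sets of size at least $\epsilon d/2$ without cutting a block. Each of those test columns misses one of the two sets. By (7), at most $2\mu n$ columns do so, a contradiction. Hence some block has at least $(1-\epsilon)d$ rows, and Lemma 1(i) gives the match. □

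#### NO CANDIDATE FITS A MIXED GROUP

Call a cluster *good* if it satisfies (P), all the events $\mathcal E_J$, Lemma 3 with $\eta=\mu/8$, and Lemma 4. Each cluster is good w.h.p. Call a column *usable* if it is tame and its cluster is good.

**Lemma 5.** *W.h.p., whenever between $(1-\mu/4)n$ and $n$ usable columns fit a common $V\in\mathcal V$, more than $(1-\mu)n$ of them belong to one cluster.*

*Proof.* Consider a group violating the conclusion, with pieces $J_k$ of sizes $a_kn$ in the clusters. Call a piece large if $a_k\ge\delta$. Let $m$ be the total size of the other pieces.

For given $m$, the large pieces can be chosen in at most $(K2^n+1)^{1/\delta}\le e^{Cn}\sigma^{-C}$ ways. The other columns can be chosen in at most $\binom{Kn}m\le e^n\sigma^{-\kappa m}$ ways. This last factor is the cost of the labels.

Condition on the patterns. The clusters are independent, so (9) and (10) apply to the pieces separately. The group is usable and fits a fixed $V$ with probability at most
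$$e^{Cn}\sigma^{\,sm+\sum_{\text{large}}\rho(J_k)}.$$
By Lemma 3, (6), and $(s-\kappa)n\ge(1+\epsilon)rd$,
$$(s-\kappa)m+\sum_{\text{large}}\rho(J_k)\ \ge\ (1-\mu/8)\,rd\sum_k\min\{(1+\epsilon)a_k,1\}-C.$$

We have $\sum_ka_k\ge1-\mu/4$ and $\max_ka_k\le1-\mu$. If no term of the last sum equals one, the sum is at least $(1+\epsilon)(1-\mu/4)$. Otherwise it is at least $1+3\mu/4$. In both cases it is at least $1+\mu/2$, so the right side is at least $(1+\mu/4)rd-C$.

Summing over $m$, over the groups, and over the at most $(3L/\sigma)^{rd}$ candidates gives $e^{Cn}\sigma^{\mu rd/4-C}$. Since $n\le Cd$, this tends to zero when $\sigma$ is below a constant. □

#### THE ESTIMATOR

Choose as many disjoint groups of $\lceil(1-\mu/8)n\rceil$ columns as possible, up to $K$, such that each group fits some member of $\mathcal V$. Output these members and their groups.

By Markov's inequality, with probability at least $1-\epsilon/2$ there are at most $\epsilon\mu N/16$ unusable columns. In that case all but $\epsilon K/2$ clusters contain an admissible group, so the estimator finds at least $(1-\epsilon/2)K$ groups. At most $\epsilon K/2$ of its groups contain more than $\mu n/8$ unusable columns.

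At least $(1-\epsilon)K$ groups remain. By Lemma 5, each contains more than $(1-\mu)n$ usable columns of one cluster. These clusters are distinct, because the groups are disjoint. By Lemma 4, each is matched with tolerance $C\sigma\le\sigma^{1-\epsilon}$. The fraction of correctly clustered columns is at least $(1-\epsilon)(1-\mu)\ge1-2\epsilon$. □

## References

Chan, C., Al-Bashabsheh, A., Zhou, Q., Kaced, T., and Liu, T. Info-clustering: A mathematical theory for data clustering. arXiv:1605.01233, 2016.

Charles, Z., Jalali, A., and Willett, R. Subspace clustering with missing and corrupted data. arXiv:1707.02461, 2017.

Coja-Oghlan, A., Ergür, A., Gao, P., Hetterich, S., and Rolvien, M. The rank of sparse random matrices. In *ACM-SIAM Symposium on Discrete Algorithms*, 2020.

Eriksson, B., Balzano, L., and Nowak, R. High-rank matrix completion and subspace clustering with missing data. In *Conference on Artificial Intelligence and Statistics*, 2012.

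Even, B. Clustering Gaussian mixtures with missing data: Computational and statistical thresholds. arXiv:2612.03565, 2026.

Király, F., Theran, L., and Tomioka, R. The algebraic combinatorial approach for low-rank matrix completion. *Journal of Machine Learning Research*, 2015.

Lew, A., Nevo, E., Peled, Y., and Raz, O. Sharp threshold for rigidity of random graphs. *Bulletin of the London Mathematical Society*, 2023.

Lück, W. Approximating $L^2$-invariants by their finite-dimensional analogues. *Geometric and Functional Analysis*, 1994.

Milnor, J. On the Betti numbers of real varieties. *Proceedings of the American Mathematical Society*, 1964.

Nokleby, M., Rodrigues, M., and Calderbank, R. Discrimination on the Grassmann manifold: Fundamental limits of subspace classifiers. *IEEE Transactions on Information Theory*, 2015.

Peled, Y. On the $d$-rigidity phase transition in random graphs. arXiv:2605.25711, 2026.

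Pimentel-Alarcón, D. and Nowak, R. The information-theoretic requirements of subspace clustering with missing data. In *International Conference on Machine Learning*, 2016.

Srivastava, K. and Pimentel-Alarcón, D. A perturbation bound on the subspace estimator from canonical projections. In *IEEE International Symposium on Information Theory*, 2022.

Tsakiris, M. and Vidal, R. Theoretical analysis of sparse subspace clustering with missing entries. In *International Conference on Machine Learning*, 2018.

Wang, R. and Hu, J. Shared information governs multi-view planted matching. arXiv:2611.32892, 2026.

Yomdin, Y. and Comte, G. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.
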